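# EKELAND'S PRINCIPLE WITH MARGINAL COSTS IN SET OPTIMIZATION WITH DOMINATION STRUCTURES AND APPLICATION TO CHANGING JOBS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekeland's principle in set optimization with a domination structure leads from a point $x_0$ to a point $x_*$ that no other point $x$ improves by the cost $q(x_*,x)$. We replace this cost, up to an arbitrarily small correction, by the marginal cost $q(x_0,x)-q(x_0,x_*)$, which is never larger and may be zero or negative. The move from $x_0$ to $x_*$ still pays its full cost. We assume weakened forms of the transitivity, boundedness and decreasing lower-semicontinuity conditions of Bao and Soubeyran, together with a closedness or slack condition. In a quasimetric space, the correction is a small weight on $q(x_*,x)$. For costs given by a gauge on a Banach space, a small shift of the base point is enough, and this holds for all data if and only if the gauge has the Efimov–Stechkin property. The marginal cost cannot be lowered. We also show that the theorem of Bao and Soubeyran fails without an additional condition, and we determine the spaces and starting points for which none is needed.

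**Keywords.** Set optimization; Domination structures; Variational principles; Efimov–Stechkin property; Changing jobs.

**2020 Mathematics Subject Classification.** 49J53, 58E30, 90C29, 46B20.

## 1. INTRODUCTION

In set optimization, the values of a map $F:X\rightrightarrows Y$ are compared as whole sets [16]. A domination structure $\mathscr D:X\rightrightarrows Y$ lets the comparison depend on the current position. Given a direction $k\in Y$ and a number $t\ge0$, we say that $u$ *improves $x$ by $t$* if

$$F(x)\subseteq F(u)+tk+\mathscr D(x).$$

Ekeland's principle [9] was extended to the set criterion with a fixed cone by Ha [11]. Qiu [20] and Hamel and Zălinescu [13] obtained very general versions from ordering principles. Related results for domination structures and behavioral models are given in [2, 8, 12]. Our starting point is the theorem of Bao and Soubeyran [1, Theorem 3.1]. For a quasimetric space $(X,q)$ and $x_0\in X$, under the hypotheses recalled in Section 3, it asserts the existence of $x_*$ such that

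**(E1)** $x_*$ improves $x_0$ by $q(x_0,x_*)$;

**(E2)** no $x\ne x_*$ improves $x_*$ by $q(x_*,x)$.

Conclusion (E2) allows a point that is much better than $x_*$, and no more expensive to reach from $x_0$, provided that it is far from $x_*$. Our objective is to exclude such points while keeping (E1). We assume (A1)–(A3) of Section 3, which follow from the hypotheses of [1], and a closedness or slack condition (A4). We prove the following.

1. In any quasimetric space and for any $\eta\in(0,1]$, there is $x_*$ satisfying (E1) such that, whenever $x$ improves $x_*$ by $t>0$,
$$t<(1-\eta)\big(q(x_0,x)-q(x_0,x_*)\big)+\eta\,q(x_*,x).$$
The right-hand side never exceeds $q(x_*,x)$, and $\eta=1$ corresponds to (E2) (Theorem 3.1).

2. If $q$ comes from a gauge with the Efimov–Stechkin property on a Banach space, the last term can be removed: the bound becomes $t<q(c,x)-q(c,x_*)$ with $c$ arbitrarily close to $x_0$ (Theorem 3.2). If the gauge is also strictly convex and our assumptions hold for nonstrict descent, then $x_*$ is a strict minimizer of the *unperturbed* map $F$ on the ball centered at $c$ that passes through $x_*$ (Corollary 3.1).

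3. The marginal cost is optimal, and the Efimov–Stechkin property is necessary (Proposition 3.4).

Some condition like (A4) is unavoidable, because [1, Theorem 3.1] is false as stated, already on $[0,1]$. We show that it holds for all data exactly when no *Zeno sequence* (Definition 2.2) starts at $x_0$. In that case the first result above does not need (A4).

The first result applies the Brézis–Browder argument [6] to a new order. The second uses ideas from the theory of nearest points due to Lau [17], Konyagin [15], and Borwein and Fitzpatrick [4]. For lower semicontinuous real functions on reflexive Kadec–Klee spaces, perturbations by $\|\cdot-c\|$ and $\|\cdot-c\|^2$ were studied by Cobzaş [7] and by Fabian and Revalski [10]. Under our hypotheses such perturbed problems may have no minimizer, even for real functions (Remark 3.1). We therefore move the center and descend in the set order at the same time.

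Section 2 contains the definitions and a compactness lemma. Section 3 presents the variational principles, their sharpness, and comparisons with earlier work. Section 4 interprets them in the model of changing jobs.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

**Definition 2.1.** (quasimetric spaces). A *quasimetric* on $X$ is a function $q:X\times X\to[0,\infty)$ that satisfies the triangle inequality and vanishes exactly on the diagonal. A sequence $\{x_n\}$ is *forward-Cauchy* if $\sup_{m\ge n}q(x_n,x_m)\to0$. A point $z$ is a *forward-limit* of it if $q(x_n,z)\to0$. It is a *generalized Picard sequence* of a set-valued map $S$ if $x_{n+1}\in S(x_n)$ for all $n$.

**Definition 2.2.** (Zeno sequences). A sequence $\{x_n\}_{n\ge0}$ with $x_{n+1}\ne x_n$ for all $n$ is a *Zeno sequence* if it has a forward-limit $z$ such that

$$\sum_{n\ge0}q(x_n,x_{n+1})=q(x_0,z).$$

The sequence $x_n=2^{-n}$ in $[0,1]$ is an example. There are no Zeno sequences if the triangle inequality is strict for all triples of distinct points. This is the case for $q^\alpha$, where $q$ is any quasimetric and $0<\alpha<1$.

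**Definition 2.3.** (domination structures and improvements). Let $Y$ be a real linear space, $k\in Y\setminus\{0\}$, and let $F:X\rightrightarrows Y$ have nonempty values. A *domination structure* is a map $\mathscr D:X\rightrightarrows Y$ with $0\in\mathscr D(x)$ and $\mathscr D(x)+\mathscr D(x)\subseteq\mathscr D(x)$ for all $x$. Put

$$T(x,u):=\{t\ge0: F(x)\subseteq F(u)+tk+\mathscr D(x)\}.$$

We write $u\preceq_+x$ if $u=x$ or $T(x,u)$ contains a positive number. We write $u\preceq_0x$ if $T(x,u)\neq\emptyset$. A set $A\subseteq Y$ is *$k$-vectorially closed* if $y\in A$ whenever $y+s_nk\in A$ for some $s_n\downarrow0$.

The inclusion $0\in T(x,u)$ is the pre-lower-set-less relation $F(u)\le^{l,e}_{\mathscr D}F(x)$ of [1].

**Definition 2.4.** (gauges). A *gauge* on a Banach space $E$ is a sublinear function $\gamma$ such that, after rescaling the norm, $a\|v\|\le\gamma(v)\le\|v\|$ for all $v$ and some $a>0$. It induces the quasimetric $q(x,u)=\gamma(u-x)$. The gauge is *strictly convex* if $\{\gamma=1\}$ contains no nontrivial segment. It has the *Efimov–Stechkin property* if, for every linear functional $\ell\le\gamma$, every sequence with $\gamma(v_n)=1$ and $\ell(v_n)\to1$ has a norm convergent subsequence.

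All gauges in finite dimensions and all uniformly convex norms have this property. For a norm, it is equivalent to reflexivity together with the sequential Kadec–Klee property [21].

We use two published results.

- (James [14]) A nonempty closed bounded convex subset of a Banach space on which every continuous linear functional attains its supremum is weakly compact.
- (Borwein and Preiss [5]; see also [3, Theorem 1.3]) A lower semicontinuous real function on a reflexive Banach space is Fréchet subdifferentiable on a dense set.

The next lemma adapts the proof of Lau's theorem given in [4].

**Lemma 2.1.** *Let $\gamma$ have the Efimov–Stechkin property, let $L\subseteq E$ be nonempty and bounded, and let $g:L\to\mathbb R$ be bounded. Put $h_c(u):=g(u)-q(c,u)$ and $e(c):=\sup_Lh_c$. Then the points $c$ with the following property are dense in $E$: for every $\kappa>0$ there is $\theta>0$ such that $\{u\in L:h_c(u)\ge e(c)-\theta\}$ is covered by finitely many balls of radius $\kappa$.*

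*Proof.* By the Efimov–Stechkin property, every continuous linear functional attains its supremum on $\{\gamma\le1\}$. Hence $E$ is reflexive by James' theorem. Since $e$ is Lipschitz, for a dense set of points $c$ there is $\ell\in E^*$ with

$$e(c+v)\le e(c)+\ell(v)+o(\|v\|).\tag{2.1}$$

Fix such a point $c$. Sublinearity gives $e(c-sv)\ge e(c)-s\gamma(v)$ for $s>0$. Comparing with (2.1) and letting $s\downarrow0$, we get $\ell\le\gamma$.

Suppose that the property fails for some $\kappa$. Then we can choose inductively $u_j\in L$ with $h_c(u_j)\to e(c)$ and $\|u_i-u_j\|\ge\kappa$ for $i\ne j$. Passing to a subsequence, assume that $\rho_j:=q(c,u_j)\to\rho$ with all $\rho_j>0$. We have $\rho>0$, since otherwise $u_j\to c$.

Put $v_j:=(u_j-c)/\rho_j$. For $0<s<\rho$ and large $j$ we have $q(c+sv_j,u_j)=\rho_j-s$, and so

$$h_c(u_j)+s\le e(c+sv_j)\le e(c)+s\ell(v_j)+o(s).$$

The remainder is uniform in $j$ because $\{v_j\}$ is bounded. Letting $j\to\infty$ and then $s\downarrow0$ yields $\ell(v_j)\to1$. Hence $\{v_j\}$, and with it $\{u_j\}$, has a convergent subsequence. This is a contradiction. $\square$

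## 3. EKELAND'S VARIATIONAL PRINCIPLE

Fix $x_0\in X$ and define

$$r(u):=q(x_0,u),\qquad g(u):=\sup T(x_0,u),\qquad W_0:=\{u\in X:r(u)\in T(x_0,u)\},$$

with $\sup\emptyset=-\infty$. Thus $r$ is the cost and $g$ the gain of a move from $x_0$, and (E1) means $x_*\in W_0$.

Let $\preceq$ denote either $\preceq_+$ or $\preceq_0$, the same one throughout. Our standing assumptions are the following.

**(A1)** (transitivity) $\mathscr D(x_0)+[0,\infty)k\subseteq\mathscr D(x_0)$; $\mathscr D(x)+\mathscr D(x_0)\subseteq\mathscr D(x_0)$ for all $x\in W_0$; and $\preceq$ is transitive on $W_0$.

**(A2)** (boundedness) $M:=\sup_{W_0}g<\infty$.

**(A3)** (limit condition) Every forward-Cauchy sequence in $W_0$ with $x_{n+1}\preceq x_n$ has a forward-limit $z\in X$ with $z\preceq x_n$ for all $n$.

We shall also use the following condition.

**(A4)** (slack or closedness) Either (a) $g(u)>r(u)$ for some $u\in X$, or (b) $F(u)+\mathscr D(x_0)$ is $k$-vectorially closed for every $u\in X$.

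For comparison, we restate the hypotheses of [1, Theorem 3.1]. A sequence is *strictly decreasing* if $F(x_n)\subseteq F(x_{n+1})+(0,\infty)k+\mathscr D(x_n)$ for all $n$.

**(B1)** For $x\in W_0$, the set $\mathscr D(x)$ is $k$-vectorially closed and $\mathscr D(x)+[0,\infty)k\subseteq\mathscr D(x)$. For $x,u\in W_0$ with $0\in T(x,u)$, one has $\mathscr D(u)+\mathscr D(x)\subseteq\mathscr D(x)$.

**(B2)** For some $A\subseteq Y$ with $A+\mathscr D(x_0)\subseteq A$, the function $m(x):=\inf\{s:F(x)\cap(sk-A)\ne\emptyset\}$ is finite at $x_0$ and bounded below on $W_0$.

**(B3)** Every strictly decreasing forward-Cauchy sequence has a forward-limit. Every strictly decreasing sequence in $W_0$ that has a forward-limit has one, $z$, with $0\in T(x_n,z)$ for all $n$.

In (B2) we use the inclusion on which the proof in [1] relies; the statement there has $A\subseteq\mathscr D(x_0)$. Our counterexample satisfies both.

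We begin with three auxiliary results.

**Proposition 3.1.** *Conditions (B1)–(B3) imply (A1)–(A3) for $\preceq_+$.*

*Proof.* Let $x,u\in W_0$, $w\in X$, $t\in T(x,u)$ and $s\in T(u,w)$. By (B1), $0\in T(x,u)$ and hence $\mathscr D(u)+\mathscr D(x)\subseteq\mathscr D(x)$. Therefore

$$t+s\in T(x,w).\tag{3.1}$$

This gives transitivity, and the case $x=x_0$ gives the rest of (A1). If $t\in T(x_0,u)$, then $m(u)+t\le m(x_0)$. So (B2) implies (A2).

Condition (A3) is clear for an eventually constant sequence. Any other sequence as in (A3) becomes strictly decreasing once consecutive repetitions are deleted. By (B3), it has a forward-limit $z$ with $0\in T(x_n,z)$ for all $n$. Given $n$, let $j>n$ be the first index with $x_j\ne x_n$. Then $T(x_n,x_j)$ contains some $t>0$, and (3.1) gives $t\in T(x_n,z)$. $\square$

**Proposition 3.2.** *Under (A1)–(A3) the following hold.*

(a) *If $x\in W_0$ and $t\in T(x,u)$, then $g(u)\ge g(x)+t$. If also $t\ge r(u)-r(x)$, then $u\in W_0$.*

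(b) *On $W_0$ we have $0\le r\le g\le M$. If $g(u)>r(u)$, then $u\in W_0$. Under (A4)(b), the inequality $g(u)\ge r(u)$ suffices.*

(c) *Let $\{x_n\}\subseteq W_0$ satisfy $x_{n+1}\preceq x_n$ and have a forward-Cauchy subsequence. Then this subsequence has a forward-limit $z$ with $g(z)\ge g(x_n)$ for all $n$. If $z\in W_0$, then $z\preceq x_n$ for all $n$.*

*Proof.* By (A1), $s\in T(x_0,u)$ implies $[0,s]\subseteq T(x_0,u)$. For $x\in W_0$, $s\in T(x_0,x)$ and $t\in T(x,u)$, we have

$$F(x_0)\subseteq F(u)+(s+t)k+\mathscr D(x)+\mathscr D(x_0)\subseteq F(u)+(s+t)k+\mathscr D(x_0).$$

Taking the supremum over $s$ gives the first part of (a), and taking $s=r(x)$ gives the second.

In (b), only the case $g(u)=r(u)>0$ needs an argument. For $y\in F(x_0)$ and $0<s\le r(u)$, we have $y-r(u)k+sk\in F(u)+\mathscr D(x_0)$. Closedness gives $y-r(u)k\in F(u)+\mathscr D(x_0)$.

For (c), the subsequence is decreasing by transitivity. Apply (A3) to it, and then use (a) and transitivity. $\square$

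**Proposition 3.3.** *Assume (A1)–(A3). Let $p:X\times X\to\mathbb R$ vanish on the diagonal, satisfy the triangle inequality, and satisfy $p\le q$. For $x\in W_0$ put*

$$S(x):=\{u\in W_0:u\preceq x,\ g(u)-g(x)\ge p(x,u)\}.$$

*Let $\bar x\in W_0$, and suppose that every generalized Picard sequence of $S$ starting at $\bar x$ has a forward-Cauchy subsequence. Then there are such a sequence $\{y_n\}_{n\ge0}$ and a forward-limit $z$ of one of its subsequences with*

$$g(z)-g(y_n)\ge\max\{0,p(y_n,z)\}\quad\text{for all }n.\tag{3.2}$$

*Moreover, if $z\in W_0$, then $z\in S(\bar x)$ and $g$ is constant on $S(z)$.*

*Proof.* We have $x\in S(x)$, and $u\in S(x)$ implies $S(u)\subseteq S(x)$. Put $y_0=\bar x$ and choose $y_{n+1}\in S(y_n)$ with $g(y_{n+1})\ge\sup_{S(y_n)}g-2^{-n}$. Let $z$ be given by Proposition 3.2(c) for a forward-Cauchy subsequence $\{y_{n_j}\}$. For $n_j\ge n$,

$$p(y_n,z)\le p(y_n,y_{n_j})+q(y_{n_j},z)\le g(z)-g(y_n)+q(y_{n_j},z).$$

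This proves (3.2). If $z\in W_0$, then $z\in S(y_n)$ for all $n$. Each $u\in S(z)$ therefore lies in every $S(y_n)$, and

$$g(z)\le g(u)\le g(y_{n+1})+2^{-n}\le g(z)+2^{-n}.\qquad\square$$

We can now prove the principle in general quasimetric spaces.

**Theorem 3.1.** (EVP with marginal costs). *Assume (A1)–(A3). Assume also that (A4) holds or that no Zeno sequence starts at $x_0$. Then for every $\eta\in(0,1]$ there is $x_*\in X$ such that*

(i) $F(x_0)\subseteq F(x_*)+q(x_0,x_*)k+\mathscr D(x_0)$;

(ii) *whenever $x\in X$, $t>0$ and $F(x_*)\subseteq F(x)+tk+\mathscr D(x_*)$, one has*

$$t<(1-\eta)\big(q(x_0,x)-q(x_0,x_*)\big)+\eta\,q(x_*,x).$$

*The value $\eta=0$ is allowed if (A4) holds and every sequence in $W_0$ has a forward-Cauchy subsequence.*

*Proof.* We apply Proposition 3.3 with

$$p(x,u):=(1-\eta)(r(u)-r(x))+\eta\,q(x,u).$$

Note that $r(u)-r(x)\le p(x,u)\le q(x,u)$. If (A4)(a) holds, choose $\bar x$ with $g(\bar x)>r(\bar x)$. Otherwise put $\bar x=x_0$.

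Let $\{y_n\}$ be a generalized Picard sequence of $S$ with $y_0=\bar x$. Summing the defining inequalities and using $g(y_0)\ge r(y_0)\ge0$, we get

$$\eta\sum_{i<n}q(y_i,y_{i+1})+(1-\eta)r(y_n)\le g(y_n)\le M.\tag{3.3}$$

For $\eta>0$, the length $\Lambda:=\sum_iq(y_i,y_{i+1})$ is thus finite, and the sequence is forward-Cauchy. For $\eta=0$, it has a forward-Cauchy subsequence by assumption. Let $\{y_n\}$ and $z$ now be given by Proposition 3.3.

We claim that $z\in W_0$. By (3.2),

$$g(z)-r(z)\ge g(\bar x)-r(\bar x)\ge0.$$

Under (A4), the claim follows from Proposition 3.2(b). In the remaining case we have $\eta>0$ and $y_0=x_0$, and no Zeno sequence starts at $x_0$. Suppose that $z\notin W_0$, so that $g(z)=r(z)$. Since $\{y_n\}$ is forward-Cauchy, $z$ is a forward-limit of the whole sequence, and

$$r(z)\le\liminf_nr(y_n)\le\Lambda.$$

By (3.2) and (3.3), $\eta\Lambda+(1-\eta)r(z)\le g(z)=r(z)$. Hence $\Lambda=q(x_0,z)$. The sequence is not eventually constant, since otherwise $z=y_n\in W_0$ for large $n$. Deleting consecutive repetitions gives a Zeno sequence starting at $x_0$. This contradiction proves the claim.

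Put $x_*:=z$, so that (i) holds. Suppose that $t\in T(x_*,x)$, $t>0$ and $t\ge p(x_*,x)$. By Proposition 3.2(a), $x\in W_0$ and $g(x)\ge g(x_*)+t$. Hence $x\in S(x_*)$, although $g$ is constant on this set. This contradiction proves (ii). $\square$

The next theorem removes the term $\eta\,q(x_*,x)$ without any compactness of $W_0$.

**Theorem 3.2.** (EVP with a purely marginal cost). *Let $\gamma$ be a gauge with the Efimov–Stechkin property on a Banach space $E$. Let $X\subseteq E$ and $q(x,u)=\gamma(u-x)$, and assume (A1)–(A4). Then for every $\varepsilon>0$ there are $x_*\in X$ and $c\in E$ with $\|c-x_0\|<\varepsilon$ such that*

(i) $F(x_0)\subseteq F(x_*)+q(x_0,x_*)k+\mathscr D(x_0)$;

(ii) *whenever $x\in X$, $t>0$ and $F(x_*)\subseteq F(x)+tk+\mathscr D(x_*)$, one has*

$$t<q(c,x)-q(c,x_*).$$

*Proof.* For $b\in E$ put $h_b(u):=g(u)-q(b,u)$, and for $x\in W_0$ put $L(x):=\{u\in W_0:u\preceq x\}$. The set $W_0$ is bounded, and $|h_b-h_{b'}|\le\|b-b'\|$ on it. We shall find $x_*\in W_0$ and $c$ with $\|c-x_0\|<\varepsilon$ such that

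$$x\in X,\ \ x\preceq x_*,\ \ h_c(x)\ge h_c(x_*)\quad\Longrightarrow\quad g(x)=g(x_*)\ \text{ and }\ q(c,x)=q(c,x_*).\tag{3.4}$$

This suffices. Indeed, if $x$ and $t$ violated (ii), then Proposition 3.2(a) would give $g(x)\ge g(x_*)+t$ and $h_c(x)\ge h_c(x_*)$, contrary to (3.4).

**Case 1: $\sigma:=g(x_1)-r(x_1)>0$ for some $x_1\in X$.** Then $x_1\in W_0$. Put $c_0:=x_0$ and fix $0<\theta_0<\min\{\varepsilon,\sigma\}/8$.

Let $n\ge1$, and suppose that $c_{n-1}$, $\theta_{n-1}$ and $x_n$ have been chosen. By Lemma 2.1 there are $c_n$ with $\|c_n-c_{n-1}\|\le\theta_{n-1}$ and $\theta_n\in(0,\theta_{n-1}/2]$ such that

$$N_n:=\{u\in L(x_n):h_{c_n}(u)\ge e_n-9\theta_n\},\qquad\text{where } e_n:=\sup_{L(x_n)}h_{c_n},$$

is covered by finitely many balls of radius $1/n$. Choose $x_{n+1}\in L(x_n)$ with

$$h_{c_n}(x_{n+1})\ge\max\{h_{c_n}(x_n),\,e_n-\theta_n\}.$$

Since $\sum_{i\ge n}\theta_i\le2\theta_n$, the centers converge to a point $c$, and both $\|c_m-c_n\|$ (for $m\ge n$) and $\|c-c_n\|$ are at most $2\theta_n$. In particular, $\|c-x_0\|<\varepsilon$.

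For $i\ge1$ we have $h_{c_i}(x_{i+1})\ge h_{c_i}(x_i)\ge h_{c_{i-1}}(x_i)-\theta_{i-1}$. Summing over $n<i\le m$ and then replacing $c_m$ by $c_n$ gives

$$h_{c_n}(x_{m+1})\ge h_{c_n}(x_{n+1})-4\theta_n\qquad(m\ge n\ge0).\tag{3.5}$$

Thus $x_{m+1}\in N_n$ for $m\ge n\ge1$. The sequence $\{x_m\}$ is therefore totally bounded and has a Cauchy subsequence. Let $z$ be given by Proposition 3.2(c). It is the norm limit of this subsequence and $g(z)\ge g(x_m)$ for all $m$, so (3.5) also holds with $z$ in place of $x_{m+1}$.

For $n=0$ this gives $g(z)-r(z)\ge\sigma-4\theta_0>0$. Hence $z\in W_0$, and $z\in L(x_n)$ for all $n$. Changing the center to $c$, we obtain

$$h_c(z)\ge\sigma-6\theta_0>q(x_0,c),\qquad h_c(z)\ge e_n-7\theta_n\quad(n\ge1).\tag{3.6}$$

The first inequality shows that

$$u\in X,\ \ h_c(u)\ge h_c(z)\quad\Longrightarrow\quad g(u)>q(x_0,c)+q(c,u)\ge r(u)\quad\Longrightarrow\quad u\in W_0.\tag{3.7}$$

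Let $S$ be the map of Proposition 3.3 for $p(x,u):=q(c,u)-q(c,x)$. Then $S(x)=\{u\in L(x):h_c(u)\ge h_c(x)\}$. If $u\in S(z)$, then $u\in L(x_n)$, and (3.6) yields

$$h_{c_n}(u)\ge e_n-9\theta_n,\qquad h_c(u)\le e_n+2\theta_n\le h_c(z)+9\theta_n$$

for every $n\ge1$. Hence $S(z)$ is contained in every $N_n$, so it is totally bounded. Moreover, $h_c$ is constant on $S(z)$.

Apply Proposition 3.3 with $\bar x=z$, and call the resulting limit $x_*$. By (3.2), $h_c(x_*)\ge h_c(z)$, so $x_*\in W_0$ by (3.7). Thus $x_*\in S(z)$, and both $g$ and $h_c$ are constant on $S(x_*)$. By (3.7), every $x$ satisfying the premise of (3.4) lies in $S(x_*)$. This proves (3.4).

**Case 2: $g\le r$ on $X$.** Then (A4)(b) holds and $g=r$ on $W_0$. There is no slack to pay for an arbitrary shift of the center, so we move the center along a shortest path. For $b\in E$ put

$$G(b):=\{u\in E:q(x_0,b)+q(b,u)=q(x_0,u)\}.$$

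Start from $x_0$ and $c_0:=x_0$. Given $x_n\in W_0\cap G(c_n)$, choose $x_{n+1}\in L(x_n)\cap G(c_n)$ with

$$g(x_{n+1})\ge\sup_{L(x_n)\cap G(c_n)}g-2^{-n}.\tag{3.8}$$

Put $c_{n+1}:=c_n+\tau_n(x_{n+1}-c_n)$, where $\tau_n\in(0,1)$ is so small that $\|c_{n+1}-c_n\|\le2^{-n-2}\varepsilon$. Then

$$q(x_0,x_{n+1})=q(x_0,c_n)+q(c_n,c_{n+1})+q(c_{n+1},x_{n+1}).$$

By the triangle inequality, this forces $x_{n+1}\in G(c_{n+1})$ and $q(x_0,c_{n+1})=q(x_0,c_n)+q(c_n,c_{n+1})$. So the construction continues, and $c:=\lim c_n$ satisfies $\|c-x_0\|<\varepsilon$ and

$$q(x_0,c)=\sum_{i\ge0}q(c_i,c_{i+1})\ge q(x_0,c_n)+q(c_n,c)\quad\text{for all }n.\tag{3.9}$$

By the Hahn–Banach theorem there is a linear functional $\ell\le\gamma$ with $\ell(c-x_0)=\gamma(c-x_0)$. The equality in (3.9) forces $\ell(c_{n+1}-c_n)=\gamma(c_{n+1}-c_n)$ for every $n$. Hence

$$\ell(x_{n+1}-c_n)=\gamma(x_{n+1}-c_n)\le M.$$

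Either $x_{n+1}-c_n\to0$ along a subsequence, or we can normalize these vectors and use the Efimov–Stechkin property. In both cases $\{x_n\}$ has a Cauchy subsequence.

Let $x_*$ be the limit given by Proposition 3.2(c). Since $g(x_*)\ge g(x_n)=r(x_n)$ for all $n$, we have $g(x_*)\ge r(x_*)$. Hence $x_*\in W_0$, and $x_*\in L(x_n)$ for all $n$. Passing to the limit in $x_n\in G(c_n)$ gives $x_*\in G(c)$, that is, $h_c(x_*)=q(x_0,c)$.

Let $x$ satisfy the premise of (3.4). By (3.9), for every $n$,

$$r(x)\ge g(x)\ge q(x_0,c)+q(c,x)\ge q(x_0,c_n)+q(c_n,x)\ge r(x).$$

Equality holds throughout. Thus $h_c(x)=h_c(x_*)$, $x\in W_0$, and $x\in L(x_n)\cap G(c_n)$. By (3.8), $g(x_*)\le g(x)\le g(x_*)+2^{-n}$ for every $n$. This proves (3.4). $\square$

**Corollary 3.1.** (a perturbation that vanishes on a ball). *In Theorem 3.2, suppose that (A1)–(A3) hold for $\preceq_0$ and that $\gamma$ is strictly convex. Then $x_*$ and $c$ can be chosen so that (ii) also holds for $t=0$ and $x\ne x_*$. Consequently, with*

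$$d(x):=\max\{0,\,q(c,x)-q(c,x_*)\},$$

*no $x\ne x_*$ satisfies $F(x_*)\subseteq F(x)+d(x)k+\mathscr D(x_*)$. In particular, $x_*$ is a strict minimizer of $F$ on $\{x\in X:q(c,x)\le q(c,x_*)\}$.*

*Proof.* Take $x_*$ and $c$ satisfying (3.4). Put $c':=c+\tau(x_*-c)$, with $\tau\in(0,1)$ so small that $\|c'-x_0\|<\varepsilon$. Since $q(c,x_*)=q(c,c')+q(c',x_*)$, we have

$$q(c',x)-q(c',x_*)\ge q(c,x)-q(c,x_*)\quad\text{for all }x.\tag{3.10}$$

So (ii) remains true for $c'$.

Suppose that $0\in T(x_*,x)$ and $q(c',x)\le q(c',x_*)$. By (3.10) and Proposition 3.2(a), the premise of (3.4) holds. Hence $q(c,x)=q(c,x_*)=:\rho$, and (3.10) gives $q(c',x)=q(c',x_*)=(1-\tau)\rho$. If $\rho=0$, then $x=c=x_*$. Otherwise, write

$$x-c=\tau(x_*-c)+(1-\tau)\frac{x-c'}{1-\tau}.$$

The three vectors $x-c$, $x_*-c$ and $(x-c')/(1-\tau)$ have gauge $\rho$, so strict convexity gives $x=x_*$. The corollary therefore holds with $c'$ in place of $c$. $\square$

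We turn to sharpness. All the examples use $Y=\mathbb R$, $k=1$, $\mathscr D\equiv\mathbb R_+$ and the relation $\preceq_+$. If $F=\{f\}$ is single-valued, then $T(x,u)=\{t:0\le t\le f(x)-f(u)\}$, and (A1) and (A4)(b) are automatic.

**Proposition 3.4.** (sharpness).

(a) *Fix $(X,q)$ and $x_0$. Let $\pi\le q$ be a function on $X\times X$ such that, for all data satisfying (A1)–(A4), Theorem 3.1 holds with the bound $t<\pi(x_*,x)$ in (ii). Then $\pi(w,x)\ge r(x)-r(w)$ whenever $r(x)>r(w)$.*

(b) *If some sequence with bounded $r$ has no forward-Cauchy subsequence, then the conclusion of Theorem 3.1 with $\eta=0$ fails for some real function satisfying (A1)–(A4).*

(c) *If a gauge $\gamma$ lacks the Efimov–Stechkin property, then the conclusion of Theorem 3.2 fails for some closed set $X\subseteq E$, some $\varepsilon>0$, and some bounded Lipschitz function satisfying (A1)–(A4).*

(d) *If a Zeno sequence starts at $x_0$, then there is a map $F$ satisfying (B1)–(B3), and hence (A1)–(A3), for which no point satisfies both (E1) and (E2).*

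*Proof.* (a) Fix $w,x$ and $0<\delta<r(x)-r(w)$. Put $f(x_0)=0$, $f(w)=-r(w)$, and $f(u)=\delta-\min\{r(u),r(x)\}$ at all other points. Then $W_0=\{x_0,w\}$, so (A2) and (A3) hold. If $w\ne x_0$, then $w$ improves $x_0$ by $q(x_0,w)\ge\pi(x_0,w)$. Hence $x_*=w$ in all cases. Since $x$ improves $w$ by $r(x)-r(w)-\delta$, we get $\pi(w,x)>r(x)-r(w)-\delta$. Now let $\delta\downarrow0$.

(b) Passing to a subsequence, we obtain distinct points $u_n\ne x_0$, $n\ge1$, with no forward-Cauchy subsequence, such that $r(u_n)\le R$ and $|r(u_n)-\rho|\le2^{-n-2}$ for some $R$ and $\rho$. Put $f(u_n)=2^{-n}$, $f(x_0)=R+1$, and $f=R+2$ elsewhere. Then $W_0=\{x_0,u_1,u_2,\dots\}$ and (A2) holds. So does (A3), because the sequences occurring in it are eventually constant.

The point $u_{n+1}$ improves $u_n$ by $2^{-n-1}\ge r(u_{n+1})-r(u_n)$, and $u_1$ improves $x_0$ by $r(u_1)$. So no point of $W_0$ satisfies (ii).

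(c) We use a construction of the type found in Konyagin's theorem [15]; see also [4]. Take $\ell\le\gamma$ and a sequence $\{v_n\}$ violating Definition 2.4, and put $w_n:=v_n/\ell(v_n)$. After passing to a subsequence, there is $\kappa>0$ with

$$\ell(w_n)=1,\qquad\gamma(w_n)\to1,\qquad\|w_n-w_m\|\ge3\kappa\quad(n\ne m).$$

Define

$$B_n:=\{u:\ell(u)=1,\ \|u-w_n\|\le\kappa\},\qquad x_0:=0,\qquad X:=\{0\}\cup\bigcup_{n\ge1}B_n.$$

Put $f=1/n$ on $B_n$ and $f(0)=R+1$, where $R:=\sup_Xr$. The pieces of $X$ are closed and uniformly separated, so $X$ is closed and $f$ is Lipschitz. We have $W_0=X$, and (A2) and (A3) hold as in (b).

Let $\|c\|<\varepsilon:=\min\{1,\kappa/(1+\sup_n\|w_n\|)\}$. Then $\ell(c)<1$ and $u_m:=c+(1-\ell(c))w_m\in B_m$. For $x\in B_n$ we have $q(c,x)\ge1-\ell(c)$, and hence

$$q(c,u_m)-q(c,x)\le(1-\ell(c))(\gamma(w_m)-1)\to0\quad(m\to\infty).$$

But $u_m$ improves $x$ by $1/n-1/m$, so (ii) fails at $x$. It fails at $0$ as well, since $w_1$ improves $0$ by $R\ge q(c,w_1)-q(c,0)$.

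(d) Let $\{x_n\}$ and $z$ be as in Definition 2.2, and put $\rho_n:=\sum_{i\ge n}q(x_i,x_{i+1})$. We have $r(x_n)\le\rho_0-\rho_n$, $q(x_n,z)\le\rho_n$ and $r(z)=\rho_0$. The triangle inequality therefore forces $r(x_n)=\rho_0-\rho_n$. In particular, the points $z,x_0,x_1,\dots$ are distinct. Define

$$F(x_n):=\{\rho_n\},\qquad F(z):=(0,\infty),\qquad F(x):=\{\rho_0+1\}\ \text{ otherwise}.$$

Conditions (B1) and (B2) hold with $A=\mathbb R_+$. A strictly decreasing sequence is either eventually equal to $z$ or, from its second term on, a subsequence of $\{x_n\}$. In both cases $z$ is a forward-limit, and $0\in T(x,z)$ for all $x$. So (B3) holds, even on the whole of $X$.

Since $T(x_0,z)=[0,\rho_0)$, we have $W_0=\{x_n:n\ge0\}$. Each $x_n$ is improved by $x_{n+1}$ by the amount $q(x_n,x_{n+1})$, so it violates (E2). $\square$

**Remark 3.1.** (features of Theorems 3.1 and 3.2).

(a) By Propositions 3.1 and 3.4(d) and Theorem 3.1, for given $(X,q)$ and $x_0$, the assertion of [1, Theorem 3.1] holds for all data if and only if no Zeno sequence starts at $x_0$. The gap in [1] is the passage to the limit in its Proposition 3.2. That step needs closedness of $F(x_*)+\mathscr D(x_n)$, whereas only closedness of $\mathscr D(x_n)$ is assumed. Our proof of Theorem 3.1 uses (A4) only to place the limit in $W_0$. It therefore also applies if (A3) is strengthened to require $z\in W_0$.

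(b) One cannot require $x_*$ to minimize $F+q(c,\cdot)k$. Let $X=[0,2]$, $x_0=2$, $f(x)=x/2$ on $[0,1)$, and $f=3$ on $[1,2]$. Then (A1)–(A4) hold, and $x_*=0$ satisfies Theorem 3.2. Yet for every $c\in(1,3)$, the infimum $c-\frac12$ of $f+|\cdot-c|$ is not attained.

**Remark 3.2.** (comparisons with earlier work).

(a) Both theorems imply (E1) and (E2), because their bounds are at most $q(x_*,x)$. Section 4 shows that they are strictly stronger. For a constant cone and a single direction $k$, the same gain is obtained over the principles of [11] and [20, Corollary 3.6], whose perturbation is the distance from $x_*$. We do not treat the set-valued perturbations of [13, 20].

(b) Condition (A2) is of the kind used in [11, 20], and (A4)(b) corresponds to the closedness condition in [20, Corollary 3.6]. Slack in the cost as a substitute for closedness is in the spirit of Liu and Ng [18].

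(c) For a lower semicontinuous real function $f$ on a complete metric space, an inequality like that of Theorem 3.1 follows by applying the classical principle to $f+(1-\eta)r$; compare the petal theorem [19]. For such functions, Theorem 3.2 is close to [7, 10]. These arguments do not extend to our setting, since (A3) is not preserved when a continuous function is added. To our knowledge, Theorem 3.2 and Corollary 3.1 are new even for a constant cone, and even for real functions that are lower semicontinuous only along decreasing sequences.

## 4. APPLICATIONS TO CHANGING JOBS

**4.1. The model.** In the model of [1], $X$ is a set of cities, $J(x)$ is the set of jobs offered in city $x$, and $f(j,x)\in Y$ is the vector of dissatisfactions attached to job $j$ there. Put $F(x)=\{f(j,x):j\in J(x)\}$. Then $t\in T(x,u)$ means that for every $j\in J(x)$ there is $j'\in J(u)$ with

$$f(j,x)-f(j',u)-tk\in\mathscr D(x).$$

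In this case we call $u$ robustly better than $x$ by the margin $t$. A move is worthwhile when its margin covers its cost, and a point satisfying (E1) and (E2) is a variational trap.

**4.2. A trap can be a poor choice.** Take three cities $-1,0,1$ on a line, with one job each and dissatisfactions $0$, $3$ and $3/2$, respectively. Let $k=1$, $\mathscr D\equiv\mathbb R_+$ and $x_0=0$. City $1$ is a variational trap, since moving on to $-1$ would gain $3/2$ and cost $2$. However, city $-1$ is better and was equally cheap to reach from home. Theorem 3.1 with $\eta\le3/4$ rules out city $1$.

**4.3. Result.** Suppose that moving costs are given by a gauge on $\mathbb R^n$, such as the asymmetric cost of starting and stopping activities in [1], and that (A1)–(A4) hold. Then $W_0$ is bounded, so Theorem 3.1 applies with $\eta=0$. There is a city $x_*$ such that

(i) moving from $x_0$ to $x_*$ is robustly worthwhile;

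(ii) every city that is robustly better than $x_*$ by a margin $t>0$, as judged at $x_*$, would have cost more than $t$ extra to reach from $x_0$.

The worker thus has no reason to leave $x_*$, and no robust reason to regret having chosen it. By Theorem 3.2, the same holds for infinite-dimensional spaces of activities with an Efimov–Stechkin gauge, provided that the costs in (ii) are measured from a suitable point arbitrarily close to $x_0$.
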